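\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\J}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\form}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{A Short Proof of the Nash Property of Consistent Strategies in an LQG Mean-Field Game with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wang studied a linear-quadratic-Gaussian (LQG) game of $N$ identical agents with state delay, control delay and common noise. From a solution of a consistency system they built decentralized strategies, and showed that these form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$. We give a short proof under the same boundedness and convexity assumptions and for the same admissible controls, which are adapted to an agent's own noise and the common noise. The proof consists of an orthogonal projection, two conditional expectations and the Pythagorean identity. It uses no large-population estimate, and it gives $\epsilon=0$ for every $N\ge2$ and every solution of the consistency system. Such a solution is needed to define the strategies, and an example shows that the assumptions alone do not guarantee one.
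\end{abstract}

\section{Introduction}

Mean-field game theory \cite{HCM,LL} treats a large population by replacing the population average with an external input. Each agent responds optimally to this input, and the input is chosen to agree with the average response. This requirement is the consistency condition, or Nash certainty equivalence (NCE) system. One usually returns to the finite game through a chain of estimates: the true average is close to the input, hence the states are close, hence the costs are close.

For systems with delay, optimal responses are described by the anticipated backward stochastic differential equations (BSDEs) of Peng and Yang \cite{PY}; see Chen and Wu \cite{CW}. Li and Wang \cite{LW} used them in a game where each agent is driven by the average delayed control of the other agents. Their main result \cite[Theorem 4.1]{LW} is the $\epsilon$-Nash property with $\epsilon=O(1/\sqrt N)$. The argument solves a coupled forward-backward system by the continuation method, splits it into private and common parts, identifies the input by a law of large numbers, and then proves four lemmas of estimates. A related journal paper is \cite{HL}. For other games with memory, Huang, Li and Wang \cite{HLW} and, recently, Fontana, Martini and Pham \cite{FMP} also verify the $\epsilon$-Nash property by estimates. Abi Jaber, Neuman and Vo\ss\ \cite{ANV} solve finite games and their limits by operator resolvents.

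Here we prove the theorem of \cite{LW} without approximating the finite game. Up to a constant, the cost of an agent is half a squared seminorm. A control is therefore a best response exactly when the state-control pair is orthogonal to all variations available to the agent. This orthogonality depends only on the conditional expectation of the pair given the agent's information. Under the consistency condition, that conditional expectation \emph{is} the optimal pair of the limiting problem. So any solution of the NCE system gives an exact equilibrium in the decentralized class of \cite{LW}. Orthogonal projection also solves the forward-backward system for a given input, which removes the continuation method. We use no result of \cite{LW}, and the only existence results for differential equations that we quote concern uncoupled linear equations.

The closest earlier idea is due to Wang, Zhang, Fu and Liang \cite{WZFL}. They obtain exact decentralized equilibria by conditioning on an agent's information, in games without delay or common noise. They decouple an $N$-player forward-backward system by Riccati equations, and their strategies depend on $N$. We need neither step, and the equilibrium here is the mean-field profile itself. The use of projection in quadratic problems with private information goes back to Radner \cite{Rad}.

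One point about the statement needs care. Theorem 4.1 of \cite{LW} lists only the assumptions (H1)--(H2) below, but its strategies are defined through a solution of the NCE system. We prove the theorem for every such solution, with no smallness, monotonicity or uniqueness condition. It cannot be read as also asserting that a solution exists: we give data satisfying (H1)--(H2) for which no profile is an $\epsilon$-Nash equilibrium with $\epsilon<1/12$, whatever $N$ is.

Section 2 describes the game. Section 3 solves the limiting problem and states the NCE system. Section 4 proves the main theorem. Section 5 contains a solvable special case and the example just mentioned.

\section{Problem formulation}

Fix $T,\delta,\theta>0$, $a\in\mathbb R^n$ and $N\ge2$. Let $W^0,W^1,\dots,W^N$ be independent vector Brownian motions, the last $N$ of equal dimension. Agent $i$ has an initial history
\[
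(\xi^i,\eta^i)\in L^2(-\delta,0;\mathbb R^n)\times L^2(-\theta,0;\mathbb R^k).
\]
The agents are statistically identical: the histories are independent, identically distributed, square integrable and independent of the Brownian motions. Let $(\F^0_t)$ be the augmented filtration of $W^0$. For $i\ge1$, let $(\F^i_t)$ be that of $(W^0,W^i)$, with $(\xi^i,\eta^i)$ known at time zero. For deterministic histories these are the filtrations of \cite{LW}. We write
\[
\E^i_t=\E[\,\cdot\mid\F^i_t],\qquad \E^i=\E^i_T,\qquad 0\le i\le N.
\]
The space $\U_i$ consists of the $(\F^i_t)$-progressive $\mathbb R^k$-valued processes with $\E\int_0^T|u_t|^2dt<\infty$. Controls are identified when they agree $dt\otimes dP$-almost everywhere.

Put
\begin{gather*}
\cL_t(x,u)=A_tx_t+\widetilde A_tx_{t-\delta}+B_tu_t+\widetilde B_tu_{t-\theta},\\
w^0_t=\int_0^t\sigma^0_s\,dW^0_s,\qquad w^i_t=w^0_t+\int_0^t\sigma_s\,dW^i_s\quad(i\ge1).
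\end{gather*}
Agent $i\in\{1,\dots,N\}$ chooses $u^i\in\U_i$, and its state solves
\begin{equation}\label{state}
dx^i_t=\Big[\cL_t(x^i,u^i)+\frac1{N-1}\sum_{j\ne i}\widehat B_tu^j_{t-\theta}\Big]dt+dw^i_t,\qquad x^i_0=a.
\end{equation}
Sums over agents are taken within $\{1,\dots,N\}$. At negative times, the state and control of agent $i$ are always $\xi^i$ and $\eta^i$. With $u^{-i}=(u^j)_{j\ne i}$, the cost is
\begin{align*}
\J^i(u^i,u^{-i})=\frac12\E\Big[\int_0^T\big(&\langle R_tx^i_t,x^i_t\rangle+\langle\widetilde R_tx^i_{t-\delta},x^i_{t-\delta}\rangle\\
&+\langle N_tu^i_t,u^i_t\rangle+\langle\widetilde N_tu^i_{t-\theta},u^i_{t-\theta}\rangle\big)dt+\langle Mx^i_T,x^i_T\rangle\Big].
\end{align*}
The coefficients are deterministic matrices of compatible sizes, extended by zero after $T$. We keep the assumptions of \cite{LW}.
\begin{description}
\item[(H1)] $A,\widetilde A,B,\widetilde B,\widehat B$ are bounded, and $\sigma,\sigma^0$ are square integrable.
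\item[(H2)] $R,\widetilde R,N_\cdot,\widetilde N$ are bounded and symmetric, and $M$ is symmetric with $M\ge0$. For some $\lambda>0$,
\[
Q_t:=R_t+\widetilde R_{t+\delta}\ge0,\qquad \Lambda_t:=N_t+\widetilde N_{t+\theta}\ge\lambda I,\qquad t\in[0,T].
\]
\end{description}

\noindent\textbf{Problem (LD).} Find $\bar u^i\in\U_i$, $1\le i\le N$, such that each $\bar u^i$ minimizes $\J^i(\cdot,\bar u^{-i})$ over $\U_i$.

\medskip
All state equations in this paper have the form
\begin{equation}\label{lin}
x_t=a+\int_0^t[\cL_s(x,u)+f_s]\,ds+w_t,\qquad x=\xi\ \text{ on }[-\delta,0).
\end{equation}
This is solved path by path, by variation of constants on successive intervals of length $\delta$. The unique solution in $C([0,T];\mathbb R^n)$ is a deterministic, nonanticipating, bounded linear function of $(a,\xi,u,f,w)$. Here $\xi,u,f$ carry $L^2$ norms, $u$ is given on $[-\theta,T]$, and $w$ carries the supremum norm.

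For state-control pairs $Z=(x,u)$ and $H=(h,v)$, define the symmetric nonnegative form
\[
\form ZH=\E\Big[\int_0^T\big(\langle Q_tx_t,h_t\rangle+\langle\Lambda_tu_t,v_t\rangle\big)dt+\langle Mx_T,h_T\rangle\Big].
\]
The symbols $\|\cdot\|$ and $\perp$ refer to this form. Shifting time in the two delayed terms of the cost gives
\begin{equation}\label{cost}
\J^i(u^i,u^{-i})=\tfrac12\|(x^i,u^i)\|^2+c,
\end{equation}
where $c$ is the contribution of the histories and does not depend on the controls.

For $v\in\U_i$, let $h^v$ solve $\dot h_t=\cL_t(h,v)$ with $h_0=0$ and with $h$ and $v$ equal to zero at negative times. Set
\[
V_i=\{(h^v,v):v\in\U_i\},\qquad 0\le i\le N.
\]
When agent $i$ adds $v$ to its control, its pair changes by $(h^v,v)$. The elements of $V_i$ are $\F^i_T$-measurable, and $V_0\subset V_i$. By (H2) and the boundedness of $v\mapsto h^v$, the norm $\|(h^v,v)\|$ is equivalent to the $L^2$ norm of $v$. Thus $V_i$ is a Hilbert space.

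\section{The limiting control problem and the NCE system}

Fix a square-integrable $(\F^0_t)$-progressive input $m$, and replace \eqref{state} by
\begin{equation}\label{limit}
dx_t=[\cL_t(x,u)+m_t]\,dt+dw^i_t,\qquad x_0=a,\qquad\text{with history }(\xi^i,\eta^i).
\end{equation}
We also allow $i=0$. This fictitious agent has only the common noise $w^0$ and the mean history $(\xi^0,\eta^0)=\E(\xi^1,\eta^1)$, so that
\begin{equation}\label{data}
\E^0(\xi^j,\eta^j,w^j)=(\xi^0,\eta^0,w^0),\qquad 1\le j\le N.
\end{equation}
Call $(x,u)$ an \emph{$i$-pair} if $u\in\U_i$ and \eqref{limit} holds. The $i$-pairs form a translate of $V_i$.

\medskip
\noindent\textbf{Problem (LLD).} Minimize $\frac12\|Z\|^2+c$ over all $i$-pairs $Z$.

\medskip
The Hamiltonian system of this problem consists of \eqref{limit}, the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{aligned}
dy_t&=-\big[A_t^\top y_t+\widetilde A_{t+\delta}^\top\E^i_ty_{t+\delta}+Q_tx_t\big]dt+z_t\,d\mathbf W^i_t,\\
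y_T&=Mx_T,\qquad y_t=0\ \text{ for }t>T,
\end{aligned}\right.
\end{equation}
where $\mathbf W^0=W^0$ and $\mathbf W^i=(W^0,W^i)$ for $i\ge1$, and the relation
\begin{equation}\label{control}
u_t=-\Lambda_t^{-1}\big(B_t^\top y_t+\widetilde B_{t+\theta}^\top\E^i_ty_{t+\theta}\big),\qquad t\in[0,T].
\end{equation}
These are the equations that define the strategies in \cite[(7)--(8)]{LW}.

\begin{theorem}\label{proj}
Assume \textup{(H1)--(H2)}, and fix $m$ and $0\le i\le N$. Exactly one $i$-pair $\bar Z^i=(\bar x^i,\bar u^i)$ is orthogonal to $V_i$, and it solves \textup{(LLD)}. The system \eqref{limit}, \eqref{adj}, \eqref{control} has a unique adapted square-integrable solution, whose state and control are $\bar Z^i$.
\end{theorem}

\begin{proof}
Take any $i$-pair $Z$. By the Riesz representation theorem there is a unique $H\in V_i$ with $\form H\cdot=\form Z\cdot$ on $V_i$. So $\bar Z^i=Z-H$ is the only $i$-pair orthogonal to $V_i$. It solves (LLD) by the Pythagorean identity.

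For a given $i$-pair $Z=(x,u)$, solve \eqref{adj} backwards on intervals of length $\delta$. On each of them the anticipated term is already known. We thus have an ordinary linear BSDE with bounded coefficient and square-integrable data, which has a unique adapted solution with $\E[\sup_t|y_t|^2+\int|z_t|^2dt]<\infty$ \cite{PP}.

Let $(h,v)\in V_i$ and apply It\^o's formula to $\langle y_t,h_t\rangle$. The stochastic integral has mean zero because $\E\sup_t|h_t|^2<\infty$, and the terms in $A$ cancel. Since $h$ is adapted,
\[
\E\langle Mx_T,h_T\rangle=\E\int_0^T\Big(\langle y_t,\widetilde A_th_{t-\delta}+B_tv_t+\widetilde B_tv_{t-\theta}\rangle-\langle\widetilde A_{t+\delta}^\top y_{t+\delta}+Q_tx_t,h_t\rangle\Big)dt.
\]
Now shift time, using that $h,v$ vanish before $0$ and $y$ vanishes after $T$. The terms in $\widetilde A$ cancel too, and we get
\begin{equation}\label{dual}
\form Z{(h,v)}=\E\int_0^T\big\langle\Lambda_tu_t+B_t^\top y_t+\widetilde B_{t+\theta}^\top\E^i_ty_{t+\theta},\,v_t\big\rangle\,dt.
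\end{equation}
The process paired with $v$ belongs to $\U_i$. Hence \eqref{control} holds if and only if $Z\perp V_i$, that is, $Z=\bar Z^i$.
\end{proof}

The \emph{NCE system} is the Hamiltonian system of agent $0$ together with
\begin{equation}\label{nce}
m_t=\widehat B_t\bar u^0_{t-\theta},\qquad t\in[0,T].
\end{equation}
It does not involve $N$. We say that $m$ solves the NCE system if \eqref{nce} holds for the control $\bar u^0$ determined by $m$.

\begin{remark}
In \cite[(11)--(12)]{LW} the same system is written as two summands. Their forward equations are
\[
dx'_t=\cL_t(x',u')\,dt,\qquad dx''_t=\big[\cL_t(x'',u'')+\widehat B_t(u'+u'')_{t-\theta}\big]dt+dw^0_t.
\]
The first is deterministic, each is coupled to its own copy of \eqref{adj}--\eqref{control} with $i=0$, and the initial data add up to $(a,\xi^0,\eta^0)$. The input in \cite[Proposition 3.1]{LW} is $m_0^\theta(t)=\widehat B_t(u'+u'')_{t-\theta}$. Here a control at a negative time is read as the history, as \eqref{state} requires. Adding the two systems shows that $m_0^\theta$ satisfies \eqref{nce}. The strategies of \cite{LW} are thus the controls $\bar u^i$ for this input.
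\end{remark}

\section{Nash equilibrium analysis}

\begin{definition}
Let $\epsilon\ge0$. A profile $(\bar u^1,\dots,\bar u^N)\in\U_1\times\dots\times\U_N$ is an \emph{$\epsilon$-Nash equilibrium} of (LD) if
\[
\J^i(\bar u^i,\bar u^{-i})\le\J^i(u^i,\bar u^{-i})+\epsilon\qquad\text{for all }1\le i\le N,\ u^i\in\U_i.
\]
\end{definition}

This is \cite[Definition 4.1]{LW}, with the same class of deviations. The next theorem contains \cite[Theorem 4.1]{LW} and improves its error $O(1/\sqrt N)$ to zero.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H2)}. Let $m$ be any solution of the NCE system, and let $\bar u^1,\dots,\bar u^N$ be the corresponding strategies \eqref{control}. For every $N\ge2$, $1\le i\le N$ and $v\in\U_i$,
\begin{equation}\label{gap}
\J^i(\bar u^i+v,\bar u^{-i})-\J^i(\bar u^i,\bar u^{-i})=\tfrac12\|(h^v,v)\|^2\ge0.
\end{equation}
In particular, these strategies form an $\epsilon$-Nash equilibrium of \textup{(LD)} with $\epsilon=0$.
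\end{theorem}

We first record three elementary facts about conditioning.

\begin{lemma}\label{cond}
Assume \textup{(H1)--(H2)} and let $0\le i\le N$.
\begin{enumerate}
\item[\textup{(a)}] If $x$ solves \eqref{lin} with square-integrable data $(\xi,u,f,w)$, then $\E^ix$ solves it with data $\E^i(\xi,u,f,w)$.
\item[\textup{(b)}] A square-integrable pair $Z$ is orthogonal to $V_i$ if and only if $\E^iZ$ is.
\item[\textup{(c)}] If $u\in\U_j$ with $j\ge1$ and $j\ne i$, then $\E^iu=\E^0u\in\U_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply $\E^i$ to \eqref{lin}, whose coefficients are deterministic. For (b), each $H\in V_i$ is $\F^i_T$-measurable, so $\form ZH=\form{\E^iZ}H$. For (c), the $\sigma$-field $\F^i_T$ is obtained from $\F^0_t$ by adding the increments of $W^0$ after $t$ and, when $i\ge1$, the variables $(\xi^i,\eta^i,W^i)$. Taken together, the added variables are independent of $\F^j_t$. Hence $\E^iu_t$ and $\E^0u_t$ both equal $\E^0_tu_t$, of which we take a progressive version.
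\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First condition on the common noise. Let $j\ge1$. By (a), (c) and \eqref{data}, $\E^0\bar Z^j$ is a $0$-pair. It is orthogonal to $V_0$ by (b), because $\bar Z^j\perp V_j\supset V_0$. Uniqueness in Theorem \ref{proj} gives $\E^0\bar Z^j=\bar Z^0$. Therefore, by (c),
\begin{equation}\label{others}
\E^i\bar u^j=\bar u^0,\qquad j\ne i.
\end{equation}
This also holds at negative times, where it reads $\E^i\eta^j=\eta^0$.

Next condition on the information of agent $i$. Let $\check Z^i=(\check x^i,\bar u^i)$ be its pair in the finite game \eqref{state} under the profile $\bar u$. By \eqref{others} and \eqref{nce},
\[
\E^i\Big[\frac1{N-1}\sum_{j\ne i}\widehat B_t\bar u^j_{t-\theta}\Big]=\widehat B_t\bar u^0_{t-\theta}=m_t.
\]
The remaining data of \eqref{state} are $\F^i_T$-measurable, so (a) gives $\E^i\check Z^i=\bar Z^i$. By (b), $\check Z^i\perp V_i$.

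The deviation $v$ replaces $\check Z^i$ by $\check Z^i+(h^v,v)$. In view of \eqref{cost}, formula \eqref{gap} is now the Pythagorean identity.
\end{proof}

The proof of the main theorem is complete. We add two complements, which concern its hypothesis and its class of deviations.

\begin{proposition}
Assume \textup{(H1)--(H2)} and fix $N\ge2$. Problem \textup{(LD)} has a solution if and only if the NCE system has one.
\end{proposition}

\begin{proof}
One direction is Theorem \ref{main}. Conversely, let $Z^1,\dots,Z^N$ be the pairs at a solution of (LD). Each $Z^i$ minimizes $\|\cdot\|$ on $Z^i+V_i$, so $Z^i\perp V_i\supset V_0$. By Lemma \ref{cond}(b), the pair $(x,u)=\frac1N\sum_i\E^0Z^i$ is orthogonal to $V_0$. Average \eqref{state} over $i$ and apply Lemma \ref{cond}(a),(c). This shows that $(x,u)$ is a $0$-pair for the input $m_t=\widehat B_tu_{t-\theta}$. By Theorem \ref{proj}, $u=\bar u^0$, which is \eqref{nce}.
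\end{proof}

\begin{proposition}
In the setting of Theorem \ref{main}, let the deviation $v$ be any square-integrable process that is progressive for the joint filtration $(\F_t)$ of all agents. Then agent $i$ gains at most $\kappa/(2(N-1))$, where $\kappa$ depends only on $m$ and the data of the model, and not on $N$.
\end{proposition}

\begin{proof}
By independence, conditioning an $\F^i_T$-measurable variable on $\F_t$ is the same as applying $\E^i_t$. So the proof of \eqref{dual} applies to $H=(h^v,v)$, and $\bar Z^i\perp H$. With $D=\check Z^i-\bar Z^i$, the cost changes by
\[
\form DH+\tfrac12\|H\|^2\ge-\tfrac12\|D\|^2.
\]
Now $D=\frac1{N-1}\sum_{j\ne i}(e^j,0)$, where $e^j$ solves \eqref{lin} with $f_t=\widehat B_t(\bar u^j-\bar u^0)_{t-\theta}$ and all other data, including $a$, equal to zero. Each $e^j$ is $\F^j_T$-measurable, and $\E^le^j=0$ for $l\ne j$ by \eqref{others}. The summands are therefore orthogonal. Problem (LLD) is the same for all $j\ge1$ and all $N$, and it has a unique solution, so $\kappa=\|(e^j,0)\|^2$ depends on neither. Thus $\|D\|^2=\kappa/(N-1)$.
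\end{proof}

Errors of order $1/N$ in LQ games without delay were obtained by Huang and Yang \cite{HY}.

\section{Special cases}

We close with two cases that illustrate the role of the NCE system.

\medskip
\noindent\textbf{Case I: solvability on every horizon.} Assume (H1)--(H2), $B=0$ and $\widehat B=\beta\widetilde B$ for a constant $\beta\ge-1$. For $u\in\U_0$, the state of agent $0$ with input $m_t=\widehat B_tu_{t-\theta}$ is $x^\circ+(1+\beta)h^u$, where $x^\circ$ does not depend on the values of $u$ on $[0,T]$. By Theorem \ref{proj}, the NCE system amounts to
\[
\form{((1+\beta)h^u,u)}{(h^v,v)}=-\form{(x^\circ,0)}{(h^v,v)}\qquad\text{for all }v\in\U_0.
\]
The left side is an inner product on $\U_0$ equivalent to the usual one. The Riesz theorem gives a unique solution. Hence (LD) has an exact equilibrium for all $T>0$ and $N\ge2$.

\medskip
\noindent\textbf{Case II: (H1)--(H2) do not imply solvability.} It is known that LQ mean-field games can lack solutions; see Lacker \cite[Section 7]{Lac}. For the present model take $n=k=1$, zero histories, arbitrary $\delta,\sigma,\sigma^0$, and
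\[
T=2,\quad\theta=1,\quad a=B=N_t=M=1,\quad\widehat B=-3,\quad A=\widetilde A=\widetilde B=R=\widetilde R=\widetilde N=0.
\]
Then (H1)--(H2) hold. Let $v=-2$ on $[0,1)$ and $v=1$ on $[1,2]$, and put $H=(h^v,v)$. We have $h^v_T=-1$ and $\|H\|^2=6$. Consider any admissible profile, with pairs $Z^i=(x^i,u^i)$. Summing \eqref{state} over the agents gives
\[
\sum_i\E x^i_T=N+\sum_i\E\Big[\int_0^2u^i_t\,dt-3\int_0^1u^i_t\,dt\Big]=N+\sum_i\E\int_0^2u^i_tv_t\,dt.
\]
Since $\form{Z^i}H=\E\int_0^2u^i_tv_t\,dt-\E x^i_T$, this says that $\sum_i\form{Z^i}H=-N$. Some agent therefore has $\form{Z^i}H\le-1$. If it adds $v/6$ to its control, its cost changes by
\[
\frac16\form{Z^i}H+\frac1{72}\|H\|^2\le-\frac1{12}.
\]
So for every $N\ge2$ there is no $\epsilon$-Nash equilibrium with $\epsilon<1/12$. By Theorem \ref{main}, the NCE system has no solution for these data, and the strategies of \cite{LW} are not defined.

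\begin{thebibliography}{99}

\bibitem{ANV} E. Abi Jaber, E. Neuman and M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv preprint, 2023.

\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010), 1074--1080.

\bibitem{FMP} N. Fontana, M. Martini and H. Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622, 2026.

\bibitem{HL} J. Huang and N. Li, Linear-quadratic mean-field game for stochastic delayed systems, \emph{IEEE Trans. Automat. Control} 63 (2018), doi:10.1109/TAC.2018.2798807.

\bibitem{HLW} J. Huang, X. Li and T. Wang, Mean field linear-quadratic-Gaussian (LQG) games for stochastic integral systems, arXiv:1308.1738, 2013.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e, Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria, \emph{IEEE Trans. Automat. Control} 52 (2007), 1560--1571.

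\bibitem{HY} M. Huang and X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168, 2021.

\bibitem{Lac} D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, arXiv:1404.2642, 2014.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LW} N. Li and S. Wang, A class of linear-quadratic-Gaussian (LQG) mean-field game (MFG) of stochastic delay systems, arXiv:1510.00498, 2015.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

\bibitem{Rad} R. Radner, Team decision problems, \emph{Ann. Math. Statist.} 33 (1962), 857--881.

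\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams, arXiv:2206.05754, 2022.

\end{thebibliography}

\end{document}
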